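# On the Advantage of the EM Algorithm for Sparse Bayesian Learning over Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Gaussian measurements the EM algorithm for sparse Bayesian learning (SBL) needs to recover a sparse vector. Experiments from two decades ago suggest that SBL is as good as basis pursuit on every signal, and better when the nonzero magnitudes differ. We prove this, to leading order, for $n$ measurements in dimension $d$ with $d/n\to\infty$. Basis pursuit fails once the sparsity $k$ exceeds $N=n/(2\log(d/n))$. We show that EM recovers the signal exactly whenever an explicit *effective sparsity* is below $N$. The effective sparsity never exceeds $k$. It is smaller by a constant factor for every coefficient distribution with non-constant magnitude, and by a factor above two for uniform coefficients. We also prove that our criterion is the sharp threshold for the EM path to make negligibly many false selections. This second result holds at every noise level, including when EM learns the noise variance.

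## 1 Introduction

Sparse Bayesian learning [1, 2] gives each regression coefficient a centered Gaussian prior with its own variance, and fits these variances by maximum marginal likelihood. The standard fitting procedure is the expectation-maximization (EM) algorithm. The likelihood has many local maxima, so the performance of SBL depends on the path that EM takes.

The natural benchmark is basis pursuit (BP), which returns the interpolator of least $\ell_1$ norm. For Gaussian designs with $d/n\to\infty$, BP has a sharp threshold [3] at sparsity
$$N:=\frac{n}{2\log(d/n)},$$
whatever the magnitudes of the coefficients. Wipf and Rao [2, 4] found empirically that SBL outperforms BP, and argued that equal magnitudes are its worst case. A bound of order $k\log(d/k)$ on the sample size cannot settle this comparison, because the question concerns the leading constant.

**Our contributions:** We analyze the unmodified EM iteration, started from equal variances, with exact leading constants.

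1. **Exact recovery:** EM converges geometrically to the true vector when its effective sparsity $k_{\rm eff}\le k$ is below $N$.
2. **Comparison with basis pursuit:** EM reaches the BP threshold on every signal. It passes that threshold by a constant factor for i.i.d. coefficients from any distribution with non-constant magnitude.
3. **A sharp threshold for the path:** With or without noise, EM follows an explicit deterministic path while the top eigenvalue of an explicit matrix stays below $N$. False selections appear once this eigenvalue exceeds $N$.

### 1.1 Prior Art

Early theory concerns the SBL objective. Its noiseless global optimum is maximally sparse [2], and it has no other local optimum if the magnitudes decay fast enough [4, 5]. The closest comparison with BP is due to Wipf and Nagarajan [6]. They optimize the objective by reweighted $\ell_1$ minimization and show that this never does worse than BP. That algorithm starts by solving BP, so the argument does not apply to EM.

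Yee and Atchadé [7] analyze SBL and its EM iteration for orthogonal designs, and pose non-orthogonal designs as an open problem. Yu, Shen and Song [8] compare the convergence rates of several updates in the denoising case. Khanna and Murthy [9] study support recovery by a likelihood maximizer with multiple measurement vectors, and Xiao and Slock [10] give a large-system analysis of SBL. To our knowledge, none of these works places the EM iteration relative to the BP threshold.

Other algorithms have been analyzed at this level of precision. Orthogonal matching pursuit succeeds with about $2k\log(d-k)$ measurements [11]. Unequal magnitudes are known to help two-step reweighted $\ell_1$ minimization [12], successive decoding of superposition codes [13], and message passing with a known prior [14]. We do not claim that SBL is the best of these methods.

Our proof uses the leave-one-out quantities of Faul and Tipping [15]. It bounds the deviation from an idealized iteration in proportion to the current scale, as in the localization arguments for EM in [16, 17].

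**Organization:** Section 2 gives the setup and the results, and discusses their tightness. Section 3 outlines the proofs and Section 4 concludes. Complete proofs are in the appendices.

## 2 Recovery thresholds of the EM algorithm

### 2.1 Problem setup

We observe $y=X\theta+\sigma z$. The columns $x_1,\dots,x_d$ of $X$ are i.i.d. $\mathcal N(0,I_n/n)$, the noise $z\sim\mathcal N(0,I_n)$ is independent of $X$, and $\theta\in\mathbb R^d$ has $k$ nonzero entries. Throughout, $n\to\infty$ with
$$\rho:=d/n\to\infty,\qquad k/n\to0,\qquad N=n/(2\log\rho)\to\infty. \tag{1}$$
We write w.h.p. for "with probability tending to one". The notation $\|\cdot\|$ means the Euclidean or operator norm.

With $\Sigma_t=\lambda_tI+X\,\mathrm{diag}(\gamma^t)X^\top$, the posterior mean and the EM update are
$$\mu_j^t=\gamma_j^t\,x_j^\top\Sigma_t^{-1}y,\qquad \gamma_j^{t+1}=(\mu_j^t)^2+\gamma_j^t-(\gamma_j^t)^2\,x_j^\top\Sigma_t^{-1}x_j. \tag{2}$$
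We start from $\gamma_j^0=\tau>0$ for all $j$, with any $\tau\ge\max\{\|\theta\|_\infty^2,\sigma^2\}$. Our events do not depend on $\tau$, so one may take $\tau=2\|y\|^2$.

The noise parameter is either fixed at a value in $[0,\sigma^2]$, or learned from any $\lambda_0\in(0,\tau]$ by its own EM update
$$\lambda_{t+1}=\lambda_t+\frac{\lambda_t^2}{n}\Big(\|\Sigma_t^{-1}y\|^2-\operatorname{tr}\Sigma_t^{-1}\Big). \tag{3}$$
We measure progress by two observable quantities:
$$b_t=\frac1\tau+\frac1n\sum_{u<t}\operatorname{tr}\Sigma_u^{-1},\qquad s_t=b_t/\rho .$$

**Motivation from a scalar model:** The following heuristic explains our definitions and is not used in the proofs. Most variances stay near $1/b_t$, and together they act like noise of variance $1/s_t$. The precision $s_t$ grows by a factor of about $1+1/\rho$ per step.

While $\gamma_j$ is small, $1/\gamma_j$ changes by about $s_t-s_t^2\theta_j^2$ per step. Thus $1/\gamma_j^t\approx b_t(1-s_t\theta_j^2/2)$, and coordinate $j$ enters the model when $s_t\theta_j^2=2$. Afterwards $\mu_j^t\approx\theta_j-1/(s_t\theta_j)$. A coordinate with $\theta_j=0$ is driven by its squared correlations with all past residuals.

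Accordingly, we define the ideal residual at precision $v>0$ by
$$r_0(v)=\sigma\sqrt n,\qquad r_j(v)=\begin{cases}\theta_j,& v\theta_j^2<2,\\ 1/(v\theta_j),& v\theta_j^2\ge2,\end{cases}\qquad 1\le j\le d,$$
and set
$$M(s)=\frac1s\int_0^s r(v)r(v)^\top v\,dv,\qquad \Lambda(s)=\lambda_{\max}(M(s)).$$
For $\sigma=0$, the *effective sparsity* is $k_{\rm eff}=\sup_{s>0}\Lambda(s)$. Bounding the top eigenvalue by the trace gives
$$k_{\rm eff}\le\sup_{s>0}\sum_{j=1}^d f(s\theta_j^2/2)\le k,\qquad f(x)=\begin{cases}x,&x\le1,\\ (1+\tfrac12\log x)/x,&x>1.\end{cases} \tag{4}$$
The function $f$ is unimodal, with unique maximum $f(1)=1$. If all nonzero magnitudes are equal, then $M(s)$ has rank one and $k_{\rm eff}=k$.

### 2.2 Main results

Fix $\eta\in(0,1)$. Our first result concerns exact recovery.

**Theorem 1.** *Suppose that $\sigma=0$ and $k_{\rm eff}\le(1-\eta)N$. Then w.h.p., for all $t\ge0$,*
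$$\|\mu^t-\theta\|^2\le d^2\tau\,e^{-t/(2\rho)}.$$

This gives the comparison with BP. Part (b) below is the known threshold of [3], and we include a short proof for completeness.

**Corollary 1.** *Let $\sigma=0$.*

*(a) If $k\le(1-\eta)N$, then w.h.p. $\mu^t\to\theta$, whatever the magnitudes.*

*(b) If $k\ge(1+\eta)N$, then w.h.p. $\theta$ does not solve BP, whatever the magnitudes.*

*(c) Let $k\to\infty$, and let the nonzero entries be i.i.d. copies of a nonzero random variable $V$, independent of $X$. Put $\kappa=\sup_{s>0}\mathbb Ef(sV^2)$. If $k\le(1-\eta)N/\kappa$, then w.h.p. $\mu^t\to\theta$. Moreover, $\kappa<1$ unless $|V|$ is almost surely constant.*

For $V$ uniform on $[-1,1]$,
$$\kappa=\max_{0<u\le1}\big(\tfrac73u-2u^2+u^2\log u\big)<\tfrac12 .$$
For centered Gaussian $V$, numerical integration gives $\kappa\approx0.43$. In both cases EM recovers more than twice as many coefficients as BP, without knowing their distribution.

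Our second result describes the path at any noise level. Fix $L>1/\eta$, and call coordinate $j$ *selected* at time $t$ if $\gamma_j^t>L/b_t$.

**Theorem 2.** *(a) (Below the threshold) Let $\bar s\in(0,\infty]$, and suppose that $\Lambda(s)\le(1-\eta)N$ for all $s\le\bar s$. Then w.h.p. the following holds uniformly over all $t$ with $s_t\le\bar s$. Apart from $o(N)$ exceptions, every $j$ with $s_t\theta_j^2\ge2(1+\eta)$ is selected and no $j$ with $s_t\theta_j^2\le2(1-\eta)$ is selected. Furthermore,*
$$\frac1{s_t}\sum_{u<t}\int_{s_u}^{s_{u+1}}\sum_{j=1}^d\big(\theta_j-\mu_j^u-r_j(v)\big)^2\,v\,dv=o(N). \tag{5}$$

*(b) (Above the threshold) Suppose that $\Lambda(\bar s)\ge(1+\eta)N$ for some finite $\bar s$. Let $\delta_n\to0$ arbitrarily slowly. Then w.h.p. there is a time $t$ with $s_t\le\bar s$ at which more than $\delta_nN$ coordinates with $\theta_j=0$ are selected.*

### 2.3 Tightness of the results

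**Tightness without noise:** By Theorem 2, $k_{\rm eff}=N$ is the exact threshold for the whole path to have $o(N)$ false selections at each time. For eventual recovery we prove only sufficiency. EM might correct its false selections later, so its advantage over BP could exceed the one in Corollary 1. For equal magnitudes and $k=d^{o(1)}$, the low-degree bounds of [18] give evidence that no efficient method improves the constant 2.

**Tightness with noise:** Suppose that all nonzero magnitudes equal $\beta$ and that $k\asymp N$. Then $\Lambda(s)\le s(k\beta^2+n\sigma^2)/2$, with equality for $s\le2/\beta^2$.

If $k+n\sigma^2/\beta^2\le(1-3\eta)N$, stopping at the first $t$ with $s_t\beta^2\ge2(1+\eta)$ therefore identifies the support up to $o(k)$ errors. If $k+n\sigma^2/\beta^2\ge(1+\eta)N$, the false selections of Theorem 2(b) occur while $s_t\beta^2\le2$.

### 2.4 Towards moderate undersampling

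Our error terms decay no faster than a small power of $1/\log\rho$. The results therefore identify leading constants, and make no numerical prediction for a fixed ratio $d/n$. At a fixed ratio the small variances need not be nearly equal, so a different description of the path would be required.

## 3 Overview of Techniques in Main Theorems

### 3.1 Proof sketch of Theorems 1 and 2(a)

EM runs for many steps on the same data, and coordinates enter the model abruptly. We handle this with a deterministic induction on a single event for the design. The induction has three parts.

**The background stays isotropic.** For every bounded matrix $A$, even one that depends on $X$, most of the forms $x_j^\top Ax_j$ are close to $\operatorname{tr}A/n$. Hence most variances shrink at the same rate.

**The signal follows the ideal path.** Each coordinate obeys a scalar recursion, and the perturbations are small relative to the current residual. A perturbation may delay the entry of a coordinate. A potential function charges each delay to the energy of the perturbation that caused it.

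**Few false coordinates enter.** Take any set of $K$ columns outside the support, with $K$ slightly smaller than $N$. Their correlations with the signal columns form a matrix of squared Frobenius norm at most about $K/N$, plus a matrix of negligible operator norm. On average these coordinates lose at most a fraction $\Lambda(s_t)/N$ of their precision. If this fraction is below $1-1/L$, they cannot all be selected.

### 3.2 Proof sketch of Theorem 2(b)

If few false coordinates are selected, the first two parts still apply. We then take the $K$ columns best aligned with the top eigenvector of $M(\bar s)$. These would lose more precision than they have, which is impossible.

## 4 Conclusion

Under strong undersampling, the EM algorithm for SBL matches basis pursuit on every signal and improves on it for every coefficient distribution with non-constant magnitude. One eigenvalue determines when its path begins to make false selections. It remains open whether EM can still recover the signal beyond that point, and what the threshold is at a fixed ratio $d/n$.

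## A Additional Notations

Set
$$\varepsilon=\max\{k/n,\ 1/N,\ 1/\log\rho,\ \delta_n\}^{1/10},\qquad K=\lceil\varepsilon^4N\rceil,$$
where $\delta_n=0$ except in Theorem 2(b). Then $\varepsilon\to0$, $K\to\infty$, $n\ge\varepsilon^{-20}$ and $\log(ed/K)=(1+o(1))\log\rho$. Also, $1/\rho$ is eventually smaller than any fixed power of $\varepsilon$.

We always take $n$ large. Constants $c,C>0$ may depend on $\eta$ and $L$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in time, in coordinates and in $\tau$.

We treat the noise as an extra column, with $x_0=z/\sqrt n$, $\theta_0=\sigma\sqrt n$ and $\gamma_0=\mu_0=0$. Let $S=\{0\}\cup\{j:\theta_j\ne0\}$, so that $y=X_S\theta_S$. The matrix $X$ still consists of columns $1,\dots,d$. Indices outside $S$ are *null*. We identify vectors supported on $S$ with vectors in $\mathbb R^S$.

At a given time, whose index we suppress, let
$$g=\Sigma^{-1}y,\qquad \Sigma_{-U}=\lambda I+\sum_{j\notin U}\gamma_jx_jx_j^\top.$$
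For $j\ge1$ define
$$a_j=1/\gamma_j,\qquad \pi_j=x_j^\top\Sigma_{-\{j\}}^{-1}x_j,\qquad D_j=(a_j+\pi_j)^2\mu_j^2 .$$
These inverses exist almost surely. The Sherman–Morrison formula gives $x_j^\top\Sigma^{-1}x_j=a_j\pi_j/(a_j+\pi_j)$. Writing $+$ for the next iterate, (2) becomes
$$a_j^+=\frac{(a_j+\pi_j)^2}{a_j+\pi_j+D_j}=a_j+\pi_j-\Delta_j,\qquad \Delta_j:=\frac{D_j(a_j+\pi_j)}{a_j+\pi_j+D_j}\in[0,D_j]. \tag{6}$$
Let $B_j^t=\sum_{u<t}\Delta_j^u$ be the total precision lost by coordinate $j$.

We also define
$$R_0=\theta_0,\qquad R_j=\frac{a_j\theta_j}{a_j+s}\quad(j\ge1),\qquad \omega_j=\frac{x_j^\top g}{s}-(\theta_j-\mu_j)\quad(j\ge0).$$
Since $x_j^\top g=a_j\mu_j$ for $j\ge1$,
$$\mu_j=\frac{s(\theta_j+\omega_j)}{a_j+s}\quad(j\ge1),\qquad |\theta_j-\mu_j-R_j|\le|\omega_j|\quad(j\ge0). \tag{7}$$

Let $F_t$ be the set of selected null indices, and let $T_t=S\cup F_t$. Time $t$ is **regular** if $|F_t|\le K$ and
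$$\|s_t\Sigma_{-U}-I\|\le\varepsilon^3\quad\text{for all }U\supseteq T_t\text{ with }|U\setminus S|\le2K .$$

Finally, for a scalar or vector function $\phi$, put
$$\|\phi\|_t^2=\frac1{s_t}\int_{s_0}^{s_t}\|\phi(v)\|^2\,v\,dv .$$
A sequence $(\phi^u)$ is viewed as the function equal to $\phi^u$ on $[s_u,s_{u+1})$.

## B Proofs of Theorems 1 and 2

We first state four lemmas, which are proved in Appendices C and D.

**Lemma 1 (Design).** *W.h.p. all of the following hold.*

- **(G1)** $\|XX^\top/\rho-I\|\le C\rho^{-1/2}$.
- **(G2)** $\|X_H\|^2\le\varepsilon^4\rho$ *for all $H\subseteq[d]$ with $|H|\le\varepsilon^5d$.*
- **(G3)** $\|X_U^\top X_U-I\|\le C\varepsilon^2$ *for all $U\supseteq S$ with $|U\setminus S|\le2K$.*
- **(G4)** *For every set $J$ of $K$ null indices, $X_J^\top X_S=P+Q$ with $\|P\|_F^2\le(1+o(1))K/N$ and $\|Q\|\le C\varepsilon^5$.*
- **(G5)** $\sum_{j=1}^d|x_j^\top Ax_j-\operatorname{tr}A/n|\le C\varepsilon^{10}d\,\|A\|$ *for every symmetric matrix $A$.*

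We work on this event from now on.

**Lemma 2 (One step).** *At a regular time, for all $j\in[d]$,*
$$s^+=s\Big(1+\frac{1+O(\varepsilon^2)}\rho\Big),\quad \pi_j=(1+O(\varepsilon^2))s,\quad D_j=(1+O(\varepsilon^2))s^2(\theta_j+\omega_j)^2. \tag{8}$$
*For every set $J$ of at most $K$ null indices,*
$$\|\omega_T\|\le C\varepsilon^2\|R\|,\qquad \|\omega_J-X_J^\top X_SR\|\le C\varepsilon^3\|R\|. \tag{9}$$
*Moreover,*
$$\|g\|\le2s\|R\|,\qquad\|\theta-\mu-R\|\le C\varepsilon^2\|R\|. \tag{10}$$

Suppose that all times before $t$ are regular. Summing (6) and (8) gives, for any sequence $\phi$ and any $j\in[d]$,
$$\sum_{u<t}s_u^2\|\phi^u\|^2=(1+O(\varepsilon^2))\,b_t\|\phi\|_t^2,\qquad a_j^t+B_j^t=(1+O(\varepsilon^2))\,b_t. \tag{11}$$

**Lemma 3 (One coordinate).** *Suppose that all times before $t$ are regular. For $j\in S\setminus\{0\}$, put*
$$I_j=\int_0^{s_t}r_j(v)^2v\,dv,\qquad W_j=\sum_{u<t}s_u^2(\omega_j^u)^2.$$

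*(i) We have $s_t\|R_j-r_j\|_t^2\le C\varepsilon I_j+CW_j/(\rho\varepsilon^2)$.*

*(ii) If $s_t\theta_j^2\le2$ and $W_j\le\varepsilon^2b_t$, then $a_j^t\ge(1-s_t\theta_j^2/2-3\varepsilon)b_t$.*

*(iii) If $s_t\theta_j^2\ge2+16\varepsilon$, then $a_j^t\le2s_t+C(I_j/\varepsilon+W_j/\varepsilon^2)$.*

**Lemma 4 (Induction step).** *Suppose that $\Lambda\le2N$ on $(0,\bar s]$. Then $v\|r(v)\|^2\le16N$ for $v\le2\bar s$. If $s_t\le2\bar s$ and all times before $t$ are regular, then*
$$\|R-r\|_t^2\le C\varepsilon N,\qquad\|R\|_t^2\le CN. \tag{12}$$
*If in addition $|F_t|\le K$, then time $t$ is regular.*

### B.1 Below the threshold: proof of Theorem 2(a)

We show by induction that every $t$ with $s_t\le\bar s$ is regular. Assume this for all earlier times, and let $J$ be any set of $K$ null indices.

By (G3), $\|X_J^\top X_S\|\le C\varepsilon^2$. Together with (9) and (12), this gives
$$\|\omega_J-X_J^\top X_Sr\|_t\le C\varepsilon^2\sqrt{\varepsilon N}+C\varepsilon^3\sqrt N=o(\sqrt K). \tag{13}$$
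For the decomposition in (G4),
$$\|Pr\|_t^2\le\operatorname{tr}\big(PM(s_t)P^\top\big)\le\|P\|_F^2\,\Lambda(s_t)\le(1-\eta+o(1))K,$$
while $\|Qr\|_t\le C\varepsilon^5\sqrt N=o(\sqrt K)$. Hence (6), (8) and (11) give
$$\sum_{j\in J}B_j^t\le(1+o(1))\,b_t\|\omega_J\|_t^2\le(1-\eta+o(1))Kb_t .$$
By (11), each $j\in F_t$ has $B_j^t\ge(1-1/L-o(1))b_t$. Since $1/L<\eta$, the set $F_t$ cannot contain $J$. Thus $|F_t|<K$, and Lemma 4 shows that $t$ is regular.

This handles the null coordinates. For the others, Lemma 4, (9) and (11) give
$$\sum_jI_j\le16Ns_t,\qquad\sum_jW_j\le C\varepsilon^4Nb_t .$$

- A selected coordinate with $s_t\theta_j^2\le2(1-\eta)$ has $W_j>\varepsilon^2b_t$, by Lemma 3(ii).
- An unselected coordinate with $s_t\theta_j^2\ge2(1+\eta)$ has $I_j/\varepsilon+W_j/\varepsilon^2\ge cb_t$, by Lemma 3(iii).

Each case therefore occurs for at most $C\varepsilon^2N$ coordinates. Finally, (5) follows from (10) and (12). ∎

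### B.2 Exact recovery: proof of Theorem 1

Apply Section B.1 with $\bar s=\infty$. Every time is regular, so (8) gives $s_t\ge e^{t/(2\rho)}/(\rho\tau)$. By (11) and (12) at time $t+1$,
$$s_t^2\|R^t\|^2\le CNb_{t+1}\le CN\rho s_t.$$
Now (10) yields
$$\|\mu^t-\theta\|^2\le CN\rho/s_t\le CN\rho^2\tau e^{-t/(2\rho)}\le d^2\tau e^{-t/(2\rho)}.\qquad∎$$

### B.3 Above the threshold: proof of Theorem 2(b)

The function $\Lambda$ is continuous and tends to zero at the origin. By decreasing $\bar s$, we may assume that it is the first point where $\Lambda=(1+\eta)N$. Let $\xi\in\mathbb R^S$ be a unit top eigenvector of $M(\bar s)$. Both $\bar s$ and $\xi$ are deterministic.

The condition on $\tau$ gives
$$v\|r(v)\|^2\le(k+n)/\rho=o(N)\qquad\text{for }v\le s_0. \tag{14}$$
In particular, $\bar s>s_0$.

**Choice of columns.** Let $p=X_S\xi/\|X_S\xi\|$, and let $J$ consist of the $K$ null indices with the largest $x_j^\top p$. Given $X_S$, the number of null indices with $x_j^\top p\ge N^{-1/2}$ is binomial with mean at least $cn/\sqrt{\log\rho}\gg K$. So w.h.p. every $j\in J$ satisfies this inequality.

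Given $X_S$, the components of the null columns orthogonal to $p$ are independent of $J$. By the singular value bound in Appendix D, w.h.p.
$$\|X_J^\top(I-pp^\top)X_S\|\le C(\sqrt K+\sqrt{k+1})/\sqrt n\le C\varepsilon^5 .$$
By (G3), both $\|X_J^\top p\|$ and $\|p^\top X_S(I-\xi\xi^\top)\|$ are at most $C\varepsilon^2$. Setting $q=X_J^\top X_S\xi$, we obtain
$$\|X_J^\top X_S-q\xi^\top\|\le C\varepsilon^4,\qquad q_j\ge(1-o(1))N^{-1/2}\quad(j\in J). \tag{15}$$

**The contradiction.** Suppose that $|F_u|\le\delta_nN$ whenever $s_u\le\bar s$. Since $\delta_nN\le\varepsilon K$, Lemma 4 shows inductively that all these times are regular. By (8), there is a first $t$ with $s_t>\bar s$, and $s_t=(1+o(1))\bar s$.

Put $\phi(v)=|\xi^\top r(v)|/\sqrt N$. Lemma 4 and (14) give
$$v\phi(v)^2\le16\quad(v\le s_t),\qquad 1+\eta-o(1)\le\|\phi\|_t^2\le16 .$$
For $j\in J$ and $v\in[s_u,s_{u+1})$, define
$$m_j(v)=\min\{|\omega_j^u|,\phi(v)\}\,\mathbf 1\{j\notin F_u\}.$$
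If $j\notin F_u$, then $a_j^u\ge\rho s_u/L$, whereas $s_u^2m_j(v)^2\le16s_u$. Since $\Delta_j$ is increasing in $D_j$, (6) and (8) give $\Delta_j^u\ge(1-o(1))s_u^2m_j(v)^2$. The same bound is trivial for $j\in F_u$. Therefore
$$\sum_{j\in J}B_j^t\ge(1-o(1))\,b_t\|m\|_t^2 .$$

By (15),
$$0\le\phi-m_j\le|\omega_j-q_j\xi^\top r|+o(1)\phi+\phi\,\mathbf 1\{j\in F_u\}.$$
Viewed as a vector indexed by $J$, each of the three terms has $\|\cdot\|_t$-norm $o(\sqrt K)$. For the first, use (15) and (13), whose derivation needs only Lemmas 1, 2 and 4. For the third, use $|F_u|\le\varepsilon K$.

It follows that $\sum_{j\in J}B_j^t\ge(1+\eta-o(1))Kb_t$. But (11) and $a_j^t>0$ give $B_j^t\le(1+o(1))b_t$ for every $j$, a contradiction. ∎

## C Deferred Lemmas

### C.1 Proof of Lemma 2

Let $U=T\cup J$, $A=X_U^\top\Sigma_{-U}^{-1}X_U$ and $E=A/s-I$. Regularity and (G3) give
$$\|E-(X_U^\top X_U-I)\|\le C\varepsilon^3,\qquad\|E\|\le C\varepsilon^2 .$$
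From $\Sigma g=y$ we get $\Sigma_{-U}\,g=X_U(\theta-\mu)_U$, and hence $\omega_U=E(\theta-\mu)_U$.

By (7), $\|\omega_U\|\le\|E\|(\|R\|+\|\omega_U\|)$. Thus $\|\omega_U\|\le C\varepsilon^2\|R\|$ and $\|\omega_U-ER\|\le C\varepsilon^4\|R\|$. Since $R$ is supported on $S$, this proves (9).

The same identity for $g$ gives $\|g\|\le2s\|R\|$. Outside $T$ we have $\gamma_j\le L/(\rho s)$, so
$$\|\mu_{T^c}\|\le\frac L{\rho s}\|X\|\|g\|\le C\rho^{-1/2}\|R\|.$$
Together with (7) and (9), this proves (10).

For any $j\in[d]$, take $U=T\cup\{j\}$. The variational form of ridge regression gives
$$\pi_j=\min_{\substack{w\in\mathbb R^U\\ w_j=1,\ w_0=0}}\Big\{w^\top Aw+\sum_{l\in U\setminus\{0,j\}}a_lw_l^2\Big\}.$$
Hence $\lambda_{\min}(A)\le\pi_j\le A_{jj}$, which is the estimate for $\pi_j$. The estimate for $D_j$ then follows from (7).

Finally, $\Sigma-\Sigma_{-T}$ is positive semidefinite of rank at most $k+K\le C\varepsilon^{10}n$. Eigenvalue interlacing gives $\operatorname{tr}\Sigma^{-1}/n=(1+O(\varepsilon^3))s$, which is the estimate for $s^+$. ∎

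### C.2 Proof of Lemma 3

We drop $j$, write time as a subscript, and assume $\theta>0$ by symmetry. Let $h_u=s_u\theta^2$. The initialization gives $a_0\le1/\theta^2$ and $h_0\le1/\rho$, and (11) gives $a_u\le2\rho s_u$.

Call step $u$ *perturbed* if $|\omega_u|>\varepsilon\theta$. Then
$$s_uh_u\le\varepsilon^{-2}s_u^2\omega_u^2\ \text{ if }u\text{ is perturbed},\qquad \Big|\frac{D_u}{s_uh_u}-1\Big|\le3\varepsilon\ \text{ otherwise}. \tag{16}$$
By (8), for $i\le l\le t$,
$$\sum_{i\le u<l}\pi_u=(1+O(\varepsilon^2))\rho(s_l-s_i),\qquad\sum_{i\le u<l}s_u^2=(1+O(\varepsilon^2))\rho\,\frac{s_l^2-s_i^2}2. \tag{17}$$
We split the integral $\int_{s_0}^{s_t}(R-r)^2v\,dv$ in (i) according to the value of $h_u$.

**Before entry.** Suppose that $u\le t$, $h_u\le2$ and $W\le\varepsilon^2b_u$. By (8), (17) and the triangle inequality,
$$B_u\le\sum_{i<u}D_i\le(1+O(\varepsilon^2))\,b_u\big(\sqrt{h_u/2}+\varepsilon\big)^2 .$$
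So (11) gives $a_u\ge(1-h_u/2-3\varepsilon)b_u$, which proves (ii).

Now consider the steps $u<t$ with $h_u\le2-16\varepsilon$. On these steps $r=\theta$. If $W\le\varepsilon^2b_u$, then $a_u\ge\varepsilon\rho s_u$, so $|R_u-\theta|\le\theta/(\varepsilon\rho)\le\varepsilon\theta$. Such steps contribute at most $\varepsilon^2I$.

The remaining steps of this kind have $b_u<W/\varepsilon^2$. If $u$ is the last of them, they contribute at most
$$\theta^2s_{u+1}^2/2\le s_{u+1}\le2W/(\rho\varepsilon^2).$$

**At entry.** The steps with $|h_u-2|<16\varepsilon$ cover an interval of relative length $O(\varepsilon)$ near $2/\theta^2$. Since $|R-r|\le\theta$, they contribute $O(\varepsilon/\theta^2)$. If there is any such step, then $I\ge c/\theta^2$, so this contribution is $O(\varepsilon I)$.

If $h_t<2+16\varepsilon$, the proof is complete. Otherwise let $t_1\le t$ be the first time with $h_{t_1}\ge2+16\varepsilon$, and note that $h_{t_1}\le3$. We claim that
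$$a_{t_1}\le2s_{t_1}/\varepsilon+W/\varepsilon^2. \tag{18}$$

Consider $u<t_1$ with $a_u\ge s_u/\varepsilon$. If $u$ is unperturbed, then $D_u\le3s_u$, so $\Delta_u\ge(1-3\varepsilon)D_u\ge(1-6\varepsilon)s_u^2\theta^2$. By (16), in either case
$$a_{u+1}\le a_u+\pi_u-(1-6\varepsilon)s_u^2\theta^2+\varepsilon^{-2}s_u^2\omega_u^2 .$$
Let $i\le t_1$ be minimal such that $a_u\ge s_u/\varepsilon$ for all $i\le u<t_1$. By (17),
$$\sum_{i\le u<t_1}\big[\pi_u-(1-6\varepsilon)s_u^2\theta^2\big]\le\rho(s_{t_1}-s_i)\big[1+O(\varepsilon^2)-(1-6\varepsilon)h_{t_1}/2\big]\le0 .$$
If $i>0$, then $a_i\le a_{i-1}+\pi_{i-1}\le2s_{t_1}/\varepsilon$. If $i=0$, then $a_i\le1/\theta^2\le s_{t_1}$. This proves (18).

**After entry.** For $u\ge t_1$, define
$$\alpha_u=\frac{s_u}{h_u-1},\qquad \mathcal I_u=[(1-8\varepsilon)\alpha_u,(1+8\varepsilon)\alpha_u],\qquad \chi_u=\operatorname{dist}(a_u,\mathcal I_u),\qquad w_u=h_u+24 .$$
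We have $\alpha_u\le2s_u/h_u\le s_u$. Since $1/\alpha_u=\theta^2-1/s_u$, the endpoints of $\mathcal I_u$ move by at most $16s_u/(\rho h_u^2)$ in one step.

Suppose first that $u$ is unperturbed. Then (6) can be written as
$$a_{u+1}=(1-\zeta)a_u+\zeta\,\frac{\pi_u^2}{D_u-\pi_u},\qquad 1>\zeta:=\frac{D_u-\pi_u}{a_u+\pi_u+D_u}\ge\frac{s_uh_u}{3(a_u+2s_uh_u)} .$$
By (8) and (16), the point $\pi_u^2/(D_u-\pi_u)$ lies in $\mathcal I_u$. Hence
$$\chi_{u+1}\le(1-\zeta)\chi_u+16s_u/(\rho h_u^2).$$
From $a_u\le\chi_u+2s_u$ we get $\zeta\chi_u\ge c\min\{\chi_u,s_u\}$. From $a_u\le2\rho s_u$ and $\rho\ge24$ we get
$$\frac{w_{u+1}}{w_u}-1\le\frac{2h_u}{\rho(h_u+24)}\le\frac{h_u}{12(\rho+h_u)}\le\frac\zeta2 .$$

Suppose next that $u$ is perturbed. Then $0<a_{u+1}\le a_u+\pi_u$ gives $\chi_{u+1}\le\chi_u+3s_u$. Since $\chi_u\le2\rho s_u$ and $w_{u+1}\le(1+2/\rho)w_u$, we obtain $w_{u+1}\chi_{u+1}\le w_u\chi_u+Cs_uh_u$.

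Using (16), both cases give
$$w_{u+1}\chi_{u+1}+c\,h_u\min\{\chi_u,s_u\}\le w_u\chi_u+\frac C{\rho\theta^2}+\frac{Cs_u^2\omega_u^2}{\varepsilon^2}.$$
We sum this inequality over $t_1\le u<t$. The initial term is controlled by (18) and $\chi_{t_1}\le a_{t_1}+s_{t_1}$. Also,
$$I=\frac{2+\log(h_t/2)}{\theta^2}\ge\frac c{\theta^2}\Big(1+\frac{t-t_1}\rho\Big).$$
The result is
$$\chi_t+\sum_{t_1\le u<t}h_u\min\{\chi_u,s_u\}\le C\big(I/\varepsilon+W/\varepsilon^2\big). \tag{19}$$
Since $a_t\le\chi_t+2s_t$, this proves (iii).

It remains to bound the contribution of these steps to (i). We have $r(s_u)=\theta\alpha_u/(\alpha_u+s_u)$. The map $a\mapsto a/(a+s_u)$ is $(1/s_u)$-Lipschitz with values in $[0,1]$. So for $v\in[s_u,s_{u+1})$,
$$|R_u-r(v)|\le\theta\min\{1,\chi_u/s_u\}+C\varepsilon\,r(v).$$
The steps $u\ge t_1$ therefore contribute at most
$$\frac C\rho\sum_{t_1\le u<t}h_u\min\{\chi_u,s_u\}+C\varepsilon^2I.$$
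By (19) and $1/\rho\le\varepsilon^2$, this completes the proof of (i). ∎

### C.3 Proof of Lemma 4

**Size of the ideal residual.** Fix $v\le\bar s$. Consider index $0$ together with all $j$ such that $v\theta_j^2<2$. On these indices $r$ is constant on $(0,v]$, so the corresponding principal submatrix of $M(v)$ has eigenvalue $\frac v2\sum\theta_j^2$. These indices therefore contribute at most $4N$ to $v\|r(v)\|^2$.

Apply the same bound at $2^{-i}v$ for $i\ge1$. It shows that at most $4N$ indices $j\ge1$ satisfy $2^i\le v\theta_j^2<2^{i+1}$, and each of them contributes at most $2^{-i}$. Hence $v\|r(v)\|^2\le8N$. Since each $|r_j|$ is nonincreasing, the bound $16N$ holds up to $2\bar s$.

**Tracking.** Sum Lemma 3(i) over $j$, and use $R_0=r_0$, (9) and (11). This gives
$$\|R-r\|_t^2\le C\varepsilon N+C\varepsilon^{-2}\|\omega_S\|_t^2\le C\varepsilon N+C\varepsilon^2\|R\|_t^2 .$$
Since $\|r\|_t^2\le16N$, we obtain (12). In particular,
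$$\sum_{u<t}s_u^2\|R^u\|^2\le CNb_t. \tag{20}$$

**Most variances are nearly equal.** Consider any time before $t$. We have
$$0\le\pi_j-x_j^\top\Sigma^{-1}x_j=\frac{\pi_j^2}{a_j+\pi_j}.$$
This is at most $Cs/\rho$ outside $T$, and at most $2s$ on $T$. Applying (G5) to $\Sigma^{-1}$, whose norm is at most $2s$, yields
$$\sum_{j=1}^d\big|\pi_j-\operatorname{tr}\Sigma^{-1}/n\big|\le C\varepsilon^{10}ds .$$
Outside $T$ we also have $D_j=(1+\pi_j/a_j)^2(x_j^\top g)^2\le4(x_j^\top g)^2$. Using (G1) and (10) there, and (8) and (9) on $F$, gives
$$\sum_{j\notin S}D_j\le C\rho s^2\|R\|^2.$$
Sum both estimates over time. By (6) and (20),
$$\sum_{j\notin S}|a_j^t-b_t|\le C(\varepsilon^{10}d+\rho N)\,b_t\le C\varepsilon^{10}d\,b_t .$$
Thus the set $H=\{j\notin S:|a_j^t/b_t-1|>\varepsilon^4\}$ has at most $C\varepsilon^6d$ elements.

**The noise parameter is negligible.** If $\lambda_t\le\sigma^2$ is fixed, then $s_tn\sigma^2\le16N$ gives $s_t\lambda_t\le8/\log\rho$.

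If $\lambda_t$ is learned, apply $1/(1-x)\ge1+x$ to (3). With (10) and (20), this gives
$$\frac1{\lambda_t}\ge b_t-\frac1n\sum_{u<t}\|g^u\|^2\ge\Big(1-\frac{CN}n\Big)b_t\ge\frac{b_t}2 .$$
So $s_t\lambda_t\le2/\rho$. In both cases $s_t\lambda_t\le C\varepsilon^{10}$.

**Regularity.** Suppose that $|F_t|\le K$, and let $U\supseteq T_t$ with $|U\setminus S|\le2K$. The set $H'=(H\cup U)\setminus\{0\}$ has at most $\varepsilon^5d$ elements.

Outside $U$ we have $b_t\gamma_j\le L$, and outside $H'$ we have $|b_t\gamma_j-1|\le2\varepsilon^4$. Therefore (G1) and (G2) give
$$\|s_t\Sigma_{-U}-XX^\top/\rho\|\le s_t\lambda_t+2\varepsilon^4\|X\|^2/\rho+L\|X_{H'}\|^2/\rho\le C\varepsilon^4 .$$
By (G1), time $t$ is regular. The argument includes $t=0$, where all sums over time are empty. ∎

## D Concentration of Measure: Proof of Lemma 1

We use three standard facts about standard Gaussian matrices and vectors [19, 20].

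- For $p\ge q$, all singular values of a $p\times q$ matrix lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$. Its expected norm is at most $\sqrt p+\sqrt q$.
- A 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- The distance to a set of probability at least $1/2$ exceeds $x$ with probability at most $e^{-x^2/2}$.

**(G1)–(G3).** These follow from the first fact and union bounds. For (G1), take $x=\sqrt n$. For (G2), take $x^2=C\varepsilon^5d\log(e/\varepsilon)$, which gives
$$\|X_H\|^2\le C\big(1+\rho\varepsilon^5\log(e/\varepsilon)\big)\le\varepsilon^4\rho.$$
For (G3), take $x^2=CK\log\rho=O(\varepsilon^4n)$, with a union bound over $U\setminus S$ only.

**(G4).** Condition on $X_S$. Write $X_S=OZ$, where $O$ has $k+1$ orthonormal columns and w.h.p. $\|Z\|\le1+o(1)$. Each matrix $\sqrt nX_J^\top O$ is standard Gaussian.

By Markov's inequality, the operator-norm ball of radius $2(\sqrt K+\sqrt{k+1})$ has probability at least $1/2$. Apply the third fact with $x^2=2K(\log(ed/K)+1)$, and take a union bound over $J$. With probability at least $1-e^{-K}$, every $\sqrt nX_J^\top O$ is within Frobenius distance $x$ of this ball.

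Multiplying on the right by $Z/\sqrt n$ gives the decomposition, because $x^2/n=(1+o(1))K/N$.

**(G5).** For nonempty $H\subseteq[d]$, let
$$\beta_H=\sqrt{|H|/n},\qquad Y_H=X_HX_H^\top-\beta_H^2I.$$
Splitting the sum in (G5) by sign bounds it by $2\|A\|\max_H\|Y_H\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

Let $\nu_1,\dots,\nu_n$ be the singular values of $X_H$, padded with zeros, and put $G_H^2=\sum_i(\nu_i-\beta_H)^2$. Then
$$\mathbb EG_H^2\le\beta_H^{-2}\,\mathbb E\|Y_H\|_F^2=n+1.$$
The vector of singular values is 1-Lipschitz in the Frobenius norm, so $G_H$ is $n^{-1/2}$-Lipschitz in the entries of $\sqrt nX$. By the second fact and a union bound over $2^d$ sets, w.h.p. $G_H\le\sqrt{2n}+2\sqrt\rho$ for every $H$. Consequently
$$\|Y_H\|_*\le(\|X\|+\sqrt\rho)\sqrt n\,G_H\le Cd\,(\rho^{-1/2}+n^{-1/2})\le C\varepsilon^{10}d.\qquad∎$$

## E Supplementary Results: Proof of Corollary 1

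**Part (a)** follows from Theorem 1 and (4).

**Part (b).** If $\theta$ solves BP, there is a dual vector $w$ with $x_j^\top w=\operatorname{sign}\theta_j$ on the support and $|x_j^\top w|\le1$ elsewhere. By (G3), $\|w\|^2\ge(1-o(1))k$.

Let $G$ be the standard Gaussian matrix with rows $\sqrt n\,x_j^\top$ for null $j$. Let $\mathcal U\subset\mathbb R^{d-k}$ consist of the vectors with exactly $n$ nonzero entries, each equal to $\pm1/n$. All these vectors have norm $n^{-1/2}$. Gordon's inequality [21] states that
$$\mathbb E\min_{\|v\|=1}\max_{u\in\mathcal U}u^\top Gv\ \ge\ \mathbb E\max_{u\in\mathcal U}u^\top g_1-n^{-1/2}\,\mathbb E\|g_2\|,$$
where $g_1\in\mathbb R^{d-k}$ and $g_2\in\mathbb R^n$ are standard Gaussian.

The first term on the right is the expected average of the $n$ largest absolute entries of $g_1$, which is at least $(1-o(1))\sqrt{2\log\rho}$. The subtracted term is at most one. The min-max is $n^{-1/2}$-Lipschitz in $G$, so it concentrates around its mean. Hence w.h.p. any such $w$ would satisfy
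$$\max_{j\notin S}|x_j^\top w|\ge(1-o(1))\frac{\|w\|}{\sqrt N}\ge(1-o(1))\sqrt{1+\eta}>1,$$
a contradiction.

**Part (c).** The superlevel sets of $f$ are intervals. Applying the Glivenko–Cantelli theorem to $V^2$ therefore gives
$$\sup_{s>0}\Big|\frac1k\sum_{j=1}^df(s\theta_j^2)-\mathbb Ef(sV^2)\Big|\to0$$
in probability. By (4), w.h.p. $k_{\rm eff}\le(1-\eta/2)N$, and Theorem 1 applies conditionally on $\theta$.

By dominated convergence, $s\mapsto\mathbb Ef(sV^2)$ is continuous and tends to zero at both $0$ and $\infty$. It therefore attains its supremum $\kappa$. If $\kappa=1$, then $sV^2=1$ almost surely at a maximizing $s$, so $|V|$ is almost surely constant. ∎
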